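# Small Accurate Belief Nets for Sparse Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Converting a Markov network into a belief net on the same variables normally requires triangulation, which can make the net exponentially large. We show that this cost can be avoided when the net is judged by its answers to queries. Take any Markov network on $n$ binary variables with $O(n)$ factors of bounded arity, any distribution over queries that ask about one variable given arbitrary evidence, and any fixed $\varepsilon>0$. We prove that some belief net of polynomial size, with no added variables, has mean squared error at most $\varepsilon$ on those queries. If the total interaction strength at each variable is bounded, such a net can be learned from tuples in polynomial time, structure included. Maximum likelihood cannot do this. For some networks in the same class, and some query distribution, every structure of subexponential size has constant error under its maximum-likelihood tables, even with unlimited data.

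## 1 Introduction

A belief net is usually built in order to answer questions. Greiner, Grove and Schuurmans [GGS97], and then Zhou and Greiner [ZG99], argued that a learner should therefore optimize the accuracy of the answers rather than the likelihood of the data. Their main example is a three-node net with the wrong structure, whose tables can nevertheless be tuned to answer the relevant queries perfectly.

That example invites an objection, which [ZG99] raise themselves: one could repair the structure and then estimate the tables by counting. They leave structure learning as future work. So does optimizing accuracy still gain anything once the learner may choose the structure?

We show that the gain can be exponential. Consider a Markov network on a sparse graph with many cycles. It has a short description, yet every belief net that approximates its distribution may be exponentially large. We prove that a net of polynomial size can still answer almost all of the queries drawn from any given query distribution. The evidence may be short or long, and may be arbitrarily improbable. The net places most of its probability on tuples that long evidence rules out, and this frees the remaining tuples from the requirement that each table sum to one.

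Section 2 gives the framework. Section 3 proves that small accurate nets exist, and Section 4 learns them from tuples when interactions are bounded. Section 5 shows that likelihood-based methods can need exponential size on the same class.

## 2 Framework

### 2.1 Overview of Belief Nets and Markov Networks

Let $V$ be a set of $n\ge2$ binary variables, and let $P$ be a distribution over tuples $z\in\{0,1\}^V$. Logarithms are to base 2.

A *belief net* $B$ is a directed acyclic graph on $V$ with a conditional probability table at each node. We also write $B$ for its distribution. Its *size* is the number of parameters, $\sum_v2^{|\mathrm{pa}(v)|}$. Every net in this paper has exactly the nodes $V$.

**Definition 1** *Let $a\ge1$ be an integer. $P$ is $a$-sparse if it is proportional to a product of at most $an$ nonnegative factors, each depending on at most $a$ variables.*

Factors may have zeros, and a variable may occur in any number of them. There is no restriction on treewidth or on the decay of correlations.

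A *query* $q$ asks for $P(X=x\mid Y=y)$, where $Y\subset V$ and $X\in V\setminus Y$. It is *legal* if $P(y)>0$. The error of $B$ on $q$ is
$$e_B(q)=|B(x\mid y)-P(x\mid y)|,$$
which we set to 1 if $B(y)=0$.

### 2.2 Learning Contexts

We use the three contexts of [ZG99].

**Explicitly labeled queries (ELQ).** Given a distribution $sq$ over legal queries, a net is scored by
$$\mathrm{err}_{sq}(B)=\sum_q sq(q)\,e_B(q)^2. \tag{1}$$
The distribution $sq$ need not be related to $P$.

**Unlabeled queries plus samples (ULQS).** The score is again (1), but the learner sees independent tuples from $P$. The standard method is to use observed frequency estimates (OFE). With unlimited data, these are the tables $P(z_v\mid z_{\mathrm{pa}(v)})$, which maximize expected log likelihood for the chosen structure.

**Implicitly labeled queries (ILQ).** The score is $\mathrm{CLL}(B)=\mathbb E\log B(x\mid y)$. We use the stochastic version, in which $x$ is drawn from $P(\cdot\mid y)$.

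### 2.3 Contrast with Earlier Work

There are two classical ways to turn a Markov network into a belief net [Pea88, KF09]. One triangulates the graph, at a cost exponential in treewidth. The other adds a dummy child for each factor, and requires every query to condition on all of the dummies. Our construction starts from the second idea, but it adds no variables and leaves the queries unchanged.

Roos et al. [RWG+05] give a graphical condition under which a belief-net classifier expresses the same conditional distributions as the corresponding logistic model. That result concerns one query variable with complete evidence. Learning for accuracy on short queries has been studied for tree models [BK20, BBK21]. Other approximations add latent variables [WZC08] or adapt the net to one given body of evidence [CCD05]. We know of no earlier polynomial size bound covering all sparse Markov networks and all query distributions.

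Markov networks with bounded arity and interaction strength can be learned in polynomial time [AKN06, KM17]. As [AKN06] point out, the learned model need not have a compact representation as a belief net. Theorem 2 supplies a compact net that is accurate on queries.

We borrow three further tools. The first is the use of Carathéodory's theorem to match marginals on a small support [KM94]. The second is the parameter estimator of [KM17]. The third is the use of random sparse parity checks [Gal63], with an expansion argument of the kind found in proof complexity [Gri01, Sch08].

## 3 Small Nets in the ELQ Model

**Theorem 1** *For every $a$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every $a$-sparse $P$ there is a random belief net $B$ on $V$, of in-degree at most $C\log n$, such that*
$$\mathbb E\,e_B(q)\le\varepsilon\qquad\text{for every legal query }q.$$
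*Consequently, for every query distribution $sq$, some net of size at most $n^{C+1}$ has $\mathrm{err}_{sq}(B)\le\varepsilon$.*

The last sentence follows by averaging, since $e_B^2\le e_B$. Sections 3.1–3.3 prove the rest.

### 3.1 Imposing Factors without New Variables

**Example 1** Let $Z$ be a set of parentless fair coins, on which we want to impose a factor $\phi(z_Z)\in[0,1]$. Let $F$ be a block of $\ell$ further variables, which ought to be independent fair coins. Reserve one value $g$ of $F$. Let $F$ take each other value with probability $2^{-\ell}\phi(z_Z)$, and take $g$ with the remaining probability.

In this net $Z$ is still uniform, which is wrong. But given any evidence that contradicts $g$, the net answers exactly as the intended distribution does. ∎

The next lemma chains such blocks together. The evidence then needs to contradict the reserved values in only one place, anywhere in a set $W$.

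**Lemma 1** *Let $Z\subset V$ and*
$$Q(z)\ \propto\ \prod_{f=1}^m\phi_f(z_Z)\prod_{v\notin Z}p_v(z_v\mid z_Z). \tag{2}$$
*Here each $\phi_f$ takes values in $[0,1]$, each $p_v$ is a conditional distribution, and each of these reads at most $b$ variables of $Z$. Let $F^1,\dots,F^t$ and $W$ be disjoint subsets of $V\setminus Z$, with $|F^j|=\ell$. Fix a tuple $g$, and let $G$ be the set of tuples that differ from $g$ somewhere in every block $F^j$.*

*Then there are $\alpha>0$ and a net $B$, of in-degree at most $b\lceil m/t\rceil+(b+2)\ell$, such that:*

1. *$B(z)=\alpha Q(z)$ for all $z\in G$;*
2. *if $z\notin G$ and $B(z)>0$, then $z_W=g_W$.*

**Proof.** Divide the factors into $t$ groups of at most $\lceil m/t\rceil$ each, and let $\Phi_j$ be the product of group $j$. Make the variables of $Z$ parentless fair coins. Then generate the blocks in order.

If $j>1$ and block $j-1$ agrees with $g$, set block $j$ to $g_{F^j}$. Otherwise, give each value $u\ne g_{F^j}$ the probability
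$$\Phi_j(z_Z)\prod_{v\in F^j}p_v(u_v\mid z_Z).$$
These numbers sum to at most 1, and $g_{F^j}$ receives the remainder. This rule reads at most $b\lceil m/t\rceil+b\ell+\ell$ earlier variables. The chain rule turns it into tables for the nodes of the block, adding fewer than $\ell$ parents.

A node $v\in W$ takes the value $g_v$ if block $t$ agrees with $g$, and otherwise follows $p_v$. Every remaining node follows $p_v$.

For $z\in G$, the product of the tables is $2^{-|Z|}$ times the right side of (2). If $z\notin G$ has positive probability, then some block agrees with $g$. Hence so do all later blocks, and so does $W$. ∎

### 3.2 The Construction

We combine three nets. The first answers queries with short evidence. The other two answer queries with long evidence, depending on where that evidence lies.

Fix an integer $r\ge5$, and put $K=2^{5r}$ and $\ell=\lceil2\log n\rceil$. Assume for now that $n$ is large in terms of $a$ and $r$. Constants in $O(\cdot)$ depend only on $a$. Terms written $o(1)$ vanish as $n\to\infty$ with $a,r$ fixed, uniformly in $P$ and in the query.

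**Variables that can be summed out.** At least $n/2$ variables occur in at most $2a^2$ factors each. Each of them shares a factor with fewer than $2a^3$ other variables. So we can greedily choose a set $I$ of $N=\lfloor n/(4a^3)\rfloor$ such variables, no two of which share a factor. Let $U=V\setminus I$.

For $v\in I$, let $\Psi_v$ be the product of the factors containing $v$. Write $\Psi_v=\phi_vp_v$, where $\phi_v=\sum_{z_v}\Psi_v$, taking $p_v$ uniform where $\phi_v=0$. After rescaling the factors, this puts $P$ in the form (2) with $Z=V\setminus I'$, for any $I'\subseteq I$. We have $m\le(a+1)n$ and $b\le2a^3$.

**A distribution with small support.** The marginals on sets of at most $K+1$ variables are determined by the expectations of the monomials of degree at most $K+1$. By Carathéodory's theorem, some distribution $S$ on tuples $\omega_1,\dots,\omega_T$, with $T\le(n+1)^{K+1}$, agrees with $P$ on all of these marginals.

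**Random choices.** Choose the following independently:

- a uniform tuple $g$;
- $\rho_1$, uniform in $\{2^{-3r-1},\dots,2^{-4r}\}$;
- $\rho_2$, uniform in $\{2^{-r-1},\dots,2^{-2r}\}$.

Put $s=\lceil\rho_2N\rceil$ and $t=\lfloor N/(4\ell)\rfloor$. Next choose, independently of $g$:

- $A_1\subseteq V$, containing each variable independently with probability $\rho_1$;
- a uniform subset $W_2\subseteq U$ of size $s$;
- uniformly random disjoint subsets $R,A_2,W_2',F_2,F_3,W_3$ of $I$, with
$$|R|=\lceil\log(T+1)\rceil+\ell,\quad |A_2|=|W_2'|=s,\quad |F_2|=|F_3|=t\ell,\quad |W_3|=\lceil N/4\rceil.$$

For large $n$ we have $|R|\le s\le2\rho_2N$, so these sets fit in $I$. Split each of $F_2,F_3$ into $t$ blocks of size $\ell$.

The set $R$ will record which of the three nets is in use. Call the values $g_R\oplus\langle i\rangle$, for $0\le i\le T$, *reserved*. Here $\langle i\rangle$ is the binary code of $i$.

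**The net $B_1$.** Draw $\omega_i$ from $S$. Overwrite $R$ with $g_R\oplus\langle i\rangle$, and overwrite $A_1\setminus R$ with the values in $g$. Every variable is then a function of $z_R$. Outside $D_1=R\cup A_1$, this distribution agrees with $S$.

**The net $B_2$.** Draw a tuple from $P$. Overwrite $W_2'$ with a copy of the values on $W_2$, and overwrite $R\cup A_2$ with the values in $g$. Call the resulting distribution $Q$. It agrees with $P$ outside $D_2=R\cup A_2\cup W_2'$.

This $Q$ has the form (2) with $Z=(U\setminus W_2)\cup W_2'$. To see this, start from the form of $P$ with $Z=U$, and let each factor and each $p_v$ read the copies in place of $W_2$. A node of $W_2$ now repeats its copy, and the nodes of $R\cup A_2$ are constants.

Let $B_2$ be the net that Lemma 1 gives for $Q$, with the blocks of $F_2$ and with $W=W_2$. Every tuple in its support agrees with $g$ on $R\cup A_2$.

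**The net $B_3$.** Apply Lemma 1 to $P$, with $Z=V\setminus(F_3\cup W_3)$, the blocks of $F_3$, and $W=W_3$. Then condition on $z_R$ not being reserved.

**The combined net.** Let $\mu>0$ be a lower bound on every nonzero probability that $B_1$, $B_2$ or $B_3$ gives to a tuple. Put $\eta=\mu/(2n)$ and
$$B=\frac{B_1+\eta B_2+\eta^2B_3}{1+\eta+\eta^2}. \tag{3}$$

This mixture is itself a small belief net. All three components follow the order
$$R,\quad (U\setminus W_2)\cup W_2',\quad F_2,\quad\text{all other nodes outside }F_3\cup W_3,\quad F_3,\quad W_3.$$
Since $R$ comes first, the conditioning in $B_3$ changes only the tables of $R$. The components use disjoint sets of values of $z_R$. So we put a complete graph on $R$, and give each other node the parents $R$ together with its parents in $B_2$ and $B_3$. Its table follows the component indicated by $z_R$. Since $m/t=O(\ell)$, the in-degree is at most
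$$\log(T+1)+O(\log n). \tag{4}$$

### 3.3 Analysis

Fix a legal query, and put $k=|Y|$ and $k_I=|Y\cap I|$. Say that the query *avoids* a set if $\{X\}\cup Y$ is disjoint from it. Say that a set $A$ *refutes* if $y_v\ne g_v$ for some $v\in A\cap Y$.

If $j$ is the first index with $B_j(y)>0$, then (3) gives
$$|B(x\mid y)-B_j(x\mid y)|\le2\eta/\mu=1/n. \tag{5}$$

Call a tuple *exceptional* if its value on $R$ is reserved, or if it agrees with $g$ on an entire block of $F_2$ or $F_3$. Over the choice of $g$, any fixed tuple is exceptional with probability at most $(2t+1)2^{-\ell}\le1/n$. Hence the quantity $\xi=P(\text{exceptional}\mid y)$ satisfies $\mathbb E\,\xi\le1/n$, however small $P(y)$ is.

**Lemma 2** *We have $e_B(q)\le\xi+1/n$ in each of these cases:*

- *(a) $k\le K$ and the query avoids $D_1$;*
- *(b) $A_1\setminus R$ refutes, the query avoids $D_2$, and $W_2$ refutes;*
- *(c) $A_1\setminus R$, $A_2$ and $W_3$ all refute.*

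**Proof.** In case (a), $B_1$ and $P$ have the same marginal on $\{X\}\cup Y$, so (5) applies with $j=1$. In the other cases we may assume $\xi<1$.

In case (b), $B_1(y)=0$. As $W_2$ refutes, Lemma 1 gives $B_2(x',y)=\alpha Q(x',y,G)$ for both values $x'$ of $X$. These events involve no variable of $D_2$, so we may replace $Q$ by $P$.

In case (c), $B_1(y)=B_2(y)=0$. As $W_3$ refutes, $B_3(x',y)$ is proportional to $P(x',y,G,\ z_R\text{ not reserved})$, where $G$ now refers to the blocks of $F_3$.

In both cases, the first component with $B_j(y)>0$ answers $P(x\mid y,E)$, for an event $E$ containing every non-exceptional tuple. This differs from $P(x\mid y)$ by at most $P(\text{not }E\mid y)\le\xi$. Now apply (5). ∎

**Lemma 3** *One of (a), (b), (c) holds with probability $1-O(1/r)-o(1)$.*

**Proof.** We use two estimates. First, let $A$ be a uniform subset containing a fraction $\rho$ of some ground set, and suppose that the ground set contains $k'$ evidence variables. Then
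$$\Pr[A\cap Y\ne\emptyset]\le\rho k',\qquad \Pr[A\text{ does not refute}]=\mathbb E\,2^{-|A\cap Y|}\le e^{-\rho k'/2}. \tag{6}$$
The second bound follows from Maclaurin's inequality, applied to weights $1/2$ on $Y$ and 1 elsewhere. Both bounds also hold when variables are included independently with probability $\rho$.

Second, for every $k'\ge0$,
$$\sum_{j\in\mathbb Z}\min\{6\cdot2^{-j}k',\ e^{-2^{-j}k'/2}\}\le16. \tag{7}$$
To see this, split the sum at $2^{-j}k'=1$ and use $e^{-u}\le1/u$.

If none of (a), (b), (c) holds, then one of the following four events occurs.

*(i) Case (a) fails and $A_1\setminus R$ does not refute.* Any fixed set of at most $K+1$ variables misses $R$ with probability $1-o(1)$.

Suppose $k\le K$. Outside an event of probability $2^{-r}+o(1)$, the query avoids $R$ and $X\notin A_1$. Then (i) requires $A_1$ to meet $Y$ without refuting. Averaging over the $r$ values of $\rho_1$, (6) and (7) bound this probability by $16/r$.

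Suppose $k>K$, and look at just $K$ of the evidence variables. By (6), event (i) has probability at most $e^{-2^{r-1}}+o(1)$.

*(ii) The query does not avoid $D_2$, and $A_2$ does not refute.* The set $D_2$ is a uniform subset of $I$ of size at most $6\rho_2N$. Given $\rho_2$, the probability is therefore at most
$$6\rho_2+\min\{6\rho_2k_I,\ e^{-\rho_2k_I/2}\}.$$
By (7), this averages to $O(1/r)$.

*(iii) $A_1$ refutes, but neither $A_2$ nor $W_2$ does.* One of $I,U$ contains at least $k/2$ evidence variables. So the probability is at most $\min\{\rho_1k,\ e^{-sk/(4n)}\}$. We bound the minimum by the geometric mean and use $ue^{-u}\le1$. The result is at most $\sqrt{4\rho_1n/s}=O(2^{-r/2})$.

*(iv) $A_2$ refutes but $W_3$ does not.* In the same way, the probability is at most
$$\min\{2\rho_2k_I,\ e^{-k_I/8}\}\le\sqrt{16\rho_2}=O(2^{-r/2}).$$

Adding the four bounds proves the lemma. ∎

**Proof of Theorem 1.** Lemmas 2 and 3 give $\mathbb E\,e_B(q)\le O(1/r)+o(1)$. Choose $r$ so that the first term is at most $\varepsilon/2$. The bound $\varepsilon$ then holds for all $n\ge n_0(a,\varepsilon)$, and (4) bounds the in-degree by $O(K\log n)$. For $n<n_0$, represent $P$ exactly on a complete graph, taking $C\ge n_0$. ∎

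### 3.4 Sparsity Is Needed

Theorem 1 allows $O(n)$ factors. It fails with $\omega(n\log^2n)$ factors, even pairwise ones.

**Proposition 1** *Let $w\ge2$ divide $n$. There are a distribution with $n(w-1)/2$ pairwise factors and a query distribution $sq$ such that every net whose in-degree $d$ satisfies $d(d+1)\le(w-1)/2$ has $\mathrm{err}_{sq}\ge1/32$.*

**Proof.** Split $V$ into groups of size $w$. Let $P$ be uniform on the tuples with at most one 1 in each group. Choose a uniform ordered pair $(i,j)$ of distinct variables in one group. Ask for the probability of $z_i=1$, with evidence that sets $z_j$ by a fair coin and all other variables to 0. The two possible labels are $1/2$ and $0$.

If $i$ and $j$ are not adjacent in the moral graph, then the net's two answers are equal, or one is undefined. Its mean squared error on that pair is then at least $1/16$. The moral graph has at most $nd(d+1)/2$ edges, so this applies to at least half of the pairs. ∎

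## 4 Learning in the ULQS Model

The nets $B_2$ and $B_3$ are computed from the factors by local operations. Only $S$ requires global information, and tuples can supply it.

**Definition 2** *$P$ is $(a,\lambda)$-bounded if*
$$P(z)\propto\exp\Big(\sum_{1\le|J|\le a}\theta_J\prod_{v\in J}(-1)^{z_v}\Big),$$
*where at most $an$ of the $\theta_J$ are nonzero and $\sum_{J\ni v}|\theta_J|\le\lambda$ for every $v$.*

For suitable constants, this includes every belief net with a bounded number of parents and children per node and with table entries bounded away from zero. The constant $\lambda$ need not be small.

**Theorem 2** *For every $a$ there is a constant $C_a$ such that, for all $\lambda,\varepsilon>0$, some randomized learner has the following guarantee for $n\ge n_0(a,\lambda,\varepsilon)$. Given tuples from an unknown $(a,\lambda)$-bounded $P$, it runs in time $n^{C_a}$ and returns a belief net $B$ on $V$ with $\mathbb E\,e_B(q)\le\varepsilon$ for every query $q$. In particular, $\mathbb E\,\mathrm{err}_{sq}(B)\le\varepsilon$ for every $sq$.*

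The learner is not told the graph, and the exponent does not depend on $\varepsilon$.

We use the following result of Klivans and Meka [KM17]. Suppose that $P$ has the displayed form, with $\sum_{J\ni v}|\theta_J|\le\lambda$ for all $v$. Then all the $\theta_J$ can be estimated to within $\zeta$, with probability at least $1-1/n$, using tuples and time polynomial in $n^a$, $e^{a\lambda}$ and $1/\zeta$.

**The algorithm.**

1. Estimate the $\theta_J$ with $\zeta=n^{-2}$. Set every estimate of magnitude at most $\zeta$ to zero. If more than $an$ remain, return any net with no arcs.
2. Round the values of the remaining factors to rationals, with relative error at most $n^{-2}$. Call the resulting distribution $\hat P$.
3. Let $S$ be the empirical distribution of $T=n$ fresh tuples.
4. Run the construction of Section 3.2 with $\hat P$ and this $S$, choosing $r$ as in the proof of Theorem 1.

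**Proof of Theorem 2.** Suppose that the estimates are within $\zeta$. Every coefficient that survives Step 1 is then truly nonzero, so $\hat P$ is $a$-sparse. The errors in the coefficients sum to at most $2an\zeta$. Hence $\hat P(z)/P(z)=1+O(1/n)$ for every tuple, and the two distributions agree on every query to within $O(1/n)$.

Under $P$, each value of a variable has probability at least $\delta=e^{-2\lambda}/2$, given any values of other variables. Evidence on at most $K$ variables therefore has probability at least $\delta^K$, which is a constant. On any such query, $S$ has expected error tending to 0 as $n\to\infty$, uniformly in the query. This handles case (a) of Lemma 2.

Cases (b) and (c), and Lemma 3, do not use the accuracy of $S$. They apply to $\hat P$ unchanged. So $\mathbb E\,e_B(q)\le\varepsilon/2+o(1)$, where the $o(1)$ term now also depends on $\lambda$.

By (4), the in-degree is $O(\log n)$, with a constant depending only on $a$. The table entries of the components are obtained by sums over one block or over $R$. They are rationals of polynomial length, computable in polynomial time. We may therefore take $\mu=2^{-\mathrm{poly}(n)}$, and the whole net is computed in time $n^{C_a}$. ∎

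## 5 Limits of OFE and the ILQ Score

We now show that no choice of structure lets frequency estimates match Theorem 2.

**Theorem 3** *There are constants $a,\lambda,c>0$ such that, for all large $n$, some $(a,\lambda)$-bounded $P$ and some query distribution $sq$ have the following properties. For every structure on $V$ of size at most $2^{cn}$:*

1. *The net $B^*$ with tables $P(z_v\mid z_{\mathrm{pa}(v)})$ has $\mathrm{err}_{sq}(B^*)\ge c$.*
2. *Every net $B$ with this structure has $\mathrm{KL}(P\,\|\,B)\ge cn$.*
3. *There is a query distribution $sq'$, depending on the structure, such that every net $B$ with this structure has $\mathrm{err}_{sq'}(B)\ge c$.*

Part 3 shows that the net in Theorem 1 must either be random or depend on the query distribution.

Part 2 also separates the ELQ score from the ILQ score. Draw a tuple from $P$, a uniform ordering of $V$, and a uniform position in that ordering. Ask for the variable at that position, given the earlier ones. By the chain rule,
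$$\mathrm{CLL}(P)-\mathrm{CLL}(B)=\mathrm{KL}(P\,\|\,B)/n.$$
On these queries, a nearly optimal CLL requires exponential size, while polynomial size suffices for any fixed squared error.

### 5.1 The Distribution

We work over $\mathbb F_2$. Write $|\cdot|$ for Hamming weight and $H_2$ for binary entropy. Let $\beta=2^{-11}$ and $m=\lceil(1-\beta)n\rceil$. Given $h_1,\dots,h_m\in\mathbb F_2^V$ and $u\in\mathbb F_2^m$, put $h(u)=\sum_ju_jh_j$.

**Lemma 4** *There are constants $d\ge5$ and $c_0>0$ such that, for all large $n$, there are vectors $h_j$ of weight at most $d$, with each variable occurring in at most $d$ of them, that satisfy:*

- *(E1) $|h(u)|>d|u|/2$ whenever $0<|u|\le n/(64d)$;*
- *(E2) $|h(u)|>c_0n$ whenever $|u|>n/(64d)$.*

**Proof.** Take $d$ large and odd. Choose independent uniform injections $\pi_1,\dots,\pi_d:\{1,\dots,m\}\to V$. Let $h_j$ be the sum of the unit vectors at $\pi_1(j),\dots,\pi_d(j)$. The two bounds by $d$ are immediate. Fix $u$ of weight $w=\gamma n>0$.

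For (E1), reveal the $dw$ values $\pi_i(j)$ with $u_j=1$ one at a time. Each repeats an earlier value with conditional probability at most $2d\gamma$. If there are fewer than $dw/4$ repeats, then more than $dw/2$ values occur exactly once. So (E1) fails for $u$ with probability at most
$$2^{dw}(2d\gamma)^{dw/4}=(32d\gamma)^{dw/4}.$$
There are at most $(e/\gamma)^w$ vectors of weight $w$, and $32d\gamma\le1/2$. The total failure probability is thus at most $\sum_{w\ge1}(64ed\,2^{-d/4})^w$, which is below $1/2$ for large $d$.

For (E2), note that $h(u)$ is a sum of $d$ independent uniform vectors of weight $w$. Replace them by vectors of independent Bernoulli$(\gamma)$ bits. This costs a factor of at most $(n+1)^d$ in probability, since $w$ is the most likely weight of such a vector. The coordinates of the sum are now independent. As $d$ is odd, each is zero with probability
$$\tfrac12\big(1+(1-2\gamma)^d\big)\ \le\ \sigma(\gamma):=\tfrac12\big(1+e^{-2d\gamma}\big).$$
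Since $\sigma\ge1/2$, a union bound over the positions of the zeros gives
$$\Pr\big[|h(u)|\le c_0n\big]\le(n+1)^d\,2^{(H_2(c_0)+c_0)n}\,\sigma(\gamma)^n.$$

For $\gamma>1/(64d)$ we have $\sigma(\gamma)\le2^{-\kappa}$, for an absolute constant $\kappa>0$. Fix $\gamma_0\in(0,1/2)$ with $H_2(\gamma_0)\le\kappa/2$. At most $2^{\kappa n/2}$ vectors $u$ have $\gamma\le\gamma_0$. There are at most $2^m$ others, and for large $d$ they have $\sigma(\gamma)\le2^{-1+\beta/2}$. So (E2) fails with probability at most
$$(n+1)^d\,2^{(H_2(c_0)+c_0)n}\big(2^{-\kappa n/2}+2^{1-\beta n/2}\big).$$
This tends to 0 if $c_0$ is small enough. ∎

The lemma implies that the $h_j$ are linearly independent. Let $\nu_0<1/2$ satisfy $H_2(\nu_0)=2^{-10}$. Fix a constant $\nu>0$ with $H_2(\nu)\le\beta$ and $\nu\le2^{-d-1}\nu_0$.

Define $P$ by making the parities $s_j=\langle h_j,z\rangle$ independent Bernoulli$(\nu)$ bits, and making $z$ uniform given these parities. Thus
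$$P(z)\propto\prod_j\nu^{s_j}(1-\nu)^{1-s_j}.$$
This distribution is $(d,\lambda)$-bounded for a constant $\lambda$. Its entropy is $n-m+mH_2(\nu)\le n/1024$.

The Fourier coefficients of $P$ vanish outside the set of vectors $h(u)$. So the marginal of $P$ on any set of variables depends only on those parities $\langle h(u),z\rangle$ for which $h(u)$ is supported in that set.

### 5.2 Frequency Estimates Spread Their Mass

**Lemma 5** *If every family (a node together with its parents) has at most $c_0n$ variables, then $B^*(z)\le2^{-n/512}$ for every tuple $z$.*

**Proof.** Let $V_0$ be the first $\lfloor n/256\rfloor$ nodes in a topological order. Let $\mathcal U$ be the span of all $u$ for which $h(u)$ is supported in the family of some node of $V_0$. Every $u\in\mathcal U$ has $h(u)$ supported in $V_0$. By (E1),
$$u\in\mathcal U\ \text{ and }\ |u|\le n/(64d)\quad\Longrightarrow\quad|u|\le n/(128d). \tag{8}$$

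By (E2), every generator satisfies the premise of (8). So does the sum of any two elements that satisfy its conclusion. By induction, every element of $\mathcal U$ has weight at most $n/(128d)$. A subspace always contains a vector whose weight is at least its dimension, so $\dim\mathcal U\le n/(128d)$.

Let $L\subseteq\mathbb F_2^{V_0}$ be the subspace orthogonal to every $h(u)$ with $u\in\mathcal U$. For large $n$, its dimension is at least $n/512$. Translation by an element of $L$ preserves the marginal of $P$ on the family of each node of $V_0$. It therefore preserves the tables of $B^*$ at those nodes, and hence the marginal of $B^*$ on $V_0$. No value of this marginal can exceed $1/|L|$. ∎

**Proof of Theorem 3.** Take $c<c_0$. For large $n$, a structure of size at most $2^{cn}$ then satisfies the hypothesis of Lemma 5. We reduce $c$ further as needed.

*Part 2.* The tables of $B^*$ maximize expected log likelihood. By Lemma 5 and the entropy bound on $P$,
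$$\mathrm{KL}(P\,\|\,B)\ge\mathrm{KL}(P\,\|\,B^*)\ge n/512-n/1024=n/1024.$$

*Part 1.* Define $sq$ as follows. Choose $j$ uniformly. Let $X$ be the first variable in the support of $h_j$, and let $Y$ be the rest of that support. Choose $y$ uniformly, and ask for the probability of the value $x$ that makes $s_j=1$.

The vectors $u$ for which $h(u)$ is supported within the support of $h_j$ form a subspace. By (E1) and (E2), its elements have weight at most 1. Its only nonzero element is therefore the $j$th unit vector. So the marginal of $P$ on $\{X\}\cup Y$ depends only on $s_j$, and every label equals $\nu$.

By Lemma 5, $B^*$ has entropy at least $n/512$. Under $B^*$, the vector $(s_1,\dots,s_m)$ therefore has entropy at least $n/512-(n-m)\ge m/1024$. By subadditivity and concavity of entropy, the average of $B^*(s_j=1)$ over $j$ is at least $\nu_0$.

Also, $B^*(s_j=1)=\sum_yB^*(y)B^*(x\mid y)$ is at most $2^d$ times the uniform average of $B^*(x\mid y)$ over $y$. Hence the mean answer of $B^*$ under $sq$ is at least $2^{-d}\nu_0$. Every label is at most half of this number. Jensen's inequality gives
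$$\mathrm{err}_{sq}(B^*)\ge(2^{-d-1}\nu_0)^2.$$

*Part 3.* Fix a topological order. Let $sq'$ draw $z$ from $P$, choose $v$ uniformly, and ask for the probability that $v$ is 1 given the values of all earlier nodes. Call the label $p$.

Whenever the answer of $B$ is defined, it is a function of $z_{\mathrm{pa}(v)}$. Among such functions, squared error is minimized by $p^*=P(z_v=1\mid z_{\mathrm{pa}(v)})$. Undefined answers can only increase the error.

We have $p^*\in[\delta,1-\delta]$, where $\delta=e^{-2\lambda}/2$. So the divergence of Bernoulli$(p)$ from Bernoulli$(p^*)$ is at most $3(p-p^*)^2/\delta$ bits. By the chain rule,
$$\mathrm{err}_{sq'}(B)\ge\mathbb E(p-p^*)^2\ge\frac{\delta}{3n}\,\mathrm{KL}(P\,\|\,B^*)\ge\frac{\delta}{3072}.$$
∎

## 6 Conclusions

**Future Work.** With unrestricted factors, the exponent in Theorem 1 grows exponentially in $1/\varepsilon$. Theorem 2 removes this dependence for bounded interactions and large $n$, and we do not know whether it can be removed in general. We also do not know whether bounded in-degree would suffice, or what happens between $n$ and $n\log^2n$ factors.

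Our results concern the size of a net and the cost of learning it. They do not make inference in that net efficient. The nets also rely on very small table entries, so it would be useful to know what is possible when entries must stay bounded away from zero.

**Contributions.** For any query distribution and any fixed accuracy, every sparse Markov network on binary variables has an accurate belief net of polynomial size on its own variables. With bounded interactions, such a net can be learned in polynomial time. On the same class, frequency estimates can require exponential size, whichever structure is chosen. The advantage of accuracy over likelihood described in [GGS97, ZG99] therefore persists when the structure is learned, and it can be exponential.
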